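# On the Fractal Geometry of Action Domination in Unstable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-based methods in reinforcement learning rest on the belief that the region where each action is optimal has a simple shape. Rachelson and Lagoudakis (2010) supported this belief with a Lipschitz bound, valid when discounting outweighs the expansion of the dynamics. This paper determines what happens on both sides of that threshold. We consider linear systems in dimension $d\ge2$ with finitely many actions and spectral radius $\lambda>1$, under a generic non-resonance condition. For almost every Lipschitz reward, wherever the optimal policy stabilizes the system, its decision boundary has packing dimension exactly
$$d-\min\left\{1,\ \frac{\log(1/\gamma)}{\log\lambda}\right\}$$
in every neighbourhood of each of its points. As soon as $\gamma\lambda>1$, the boundary is therefore fractal everywhere. We deduce a nearly matching pair of bounds on the number of balls, ellipsoids or polyhedra needed to describe an $\epsilon$-optimal policy. For the linearized Inverted Pendulum with $\gamma=0.95$, the dimension is about $1.88$.

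## 1 Introduction

When a decision problem has continuous states and few actions, solving it amounts to colouring the state space by the best action. Rollout methods with classifiers (Lagoudakis & Parr 2003) learn this colouring directly, in the hope that it is much simpler than the value function. Rachelson and Lagoudakis (2010) gave that hope a basis. They showed that a smooth model has Lipschitz values, so that a dominating action keeps dominating in a ball of explicit *influence radius*. Their Localized Policy Iteration (LPI) algorithm covers the state space with such balls.

For discrete actions, their hypothesis reads $\gamma L_p<1$, where $L_p$ is the Lipschitz constant of the transitions. It fails for unstable systems at the usual discount factors, including the pendulum on which LPI was tested. They point out that its failure only removes a guarantee. The question left open is whether optimal policies remain simple anyway.

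There are reasons to expect that they do. Value functions can be rough beyond the threshold, but a policy depends only on a difference of two values, in which the roughness could cancel. The controller also chooses its own trajectories, and might avoid the sources of roughness.

We prove that for linear systems and typical rewards neither effect helps. The decision boundary has dimension $d-1$ up to the threshold and is fractal beyond it, with a dimension that depends only on $d$, $\gamma$ and $\lambda$. "Typical" means that we start from an arbitrary bounded Lipschitz reward and add an arbitrarily small, continuously differentiable random perturbation.

We first define the setting (Section 2) and show that ties between actions are rare, which gives the upper bound on the dimension (Section 3). We then prove the matching lower bound (Section 4) and derive its consequences for near-optimal policies (Section 5). We apply the results to the Inverted Pendulum (Section 6), review related work (Section 7) and discuss what remains open (Section 8).

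## 2 Markov Decision Processes

### 2.1 Definitions and notations

The state space is $\mathbb R^d$, with $d\ge2$ and the maximum norm $|\cdot|$. The action set $A$ is finite with $|A|\geq 2$, the discount factor is $\gamma\in(0,1)$, and the reward $r(s,a)$ is bounded and Lipschitz. Action $a$ leads from $s$ to $f_a(s)$.

A *word* $w=w_0\dots w_{n-1}$ is a finite sequence of actions, and $f_w$ is the resulting map. A *plan* $\omega$ is an infinite sequence of actions. Its return from $s_0=s$ is
$$J_r(s,\omega)=\sum_{t\ge0}\gamma^t r(s_t,\omega_t).$$
The optimal values are $Q(s,a)=\max_{\omega:\,\omega_0=a}J_r(s,\omega)$ and $V(s)=\max_aQ(s,a)$.

The *loss* of $a$ in $s$ is $V(s)-Q(s,a)$. A word is *$\eta$-greedy* from $s$ if each of its actions has loss at most $\eta$ in the state where it is played. It is *optimal* if it is $0$-greedy. The signed domination value of $a$ is
$$F_a(s)=Q(s,a)-\max_{b\ne a}Q(s,b),$$
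and $T=\bigcup_a\{F_a=0\}$ is the set of *ties*.

The *decision boundary* $Z$ is the set of states having no neighbourhood on which a single action is optimal. These are the states whose influence radius is zero, however it is estimated. Since $Q$ is continuous, $Z\subset T$.

A *trapping region* is a nonempty bounded open set $X$ such that every optimal action in every state of $\overline X$ leads into $X$. Its existence expresses that the optimal policy stabilizes the system.

If a bounded set $E$ meets $N(h)$ cubes of a grid of side $h$, its upper box dimension is $\overline{\dim}_BE=\limsup_{h\to0}\log N(h)/\log(1/h)$. The packing dimension $\dim_PE$ is the infimum of $\sup_i\overline{\dim}_BE_i$ over countable covers $(E_i)$ of $E$ by bounded sets (Falconer 2003, Chapter 3). A set with $\dim_PE>d-1$ cannot be covered by countably many Lipschitz hypersurfaces.

### 2.2 Unstable dynamics and typical rewards

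The dynamics are $f_a(s)=Ms+v_a$, where $M$ has spectral radius $\lambda>1$. Since $\lambda$ is the infimum of the operator norms of $M$, the condition $\gamma L_p<1$ holds for some norm exactly when $\gamma\lambda<1$. We write
$$\alpha=\min\left\{1,\ \frac{\log(1/\gamma)}{\log\lambda}\right\}.$$

Fix an eigenvalue $\mu$ with $|\mu|=\lambda$ and a nonzero linear map $z:\mathbb R^d\to\mathbb C$ with $z(Ms)=\mu z(s)$. For two words of the same length $n$, the quantity
$$D(w,w')=z(f_w(s))-z(f_{w'}(s))=\sum_{t<n}\mu^{n-1-t}\big(z(v_{w_t})-z(v_{w'_t})\big)\tag{1}$$
does not depend on $s$. We assume throughout that the system is **non-resonant**: $D(w,w')\ne0$ whenever $w\ne w'$. Once the numbers $z(v_a)$ are distinct, this excludes only countably many values of $\mu$.

To define typical rewards, fix a smooth $\phi:\mathbb R^d\to[0,1]$ equal to $1$ on $[-1,1]^d$ and to $0$ outside $(-2,2)^d$. The *bumps of level* $j\ge1$ are
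$$\psi_{j,m,a}(s,b)=\phi(2^js-m)\,\mathbf 1[b=a],\qquad m\in\mathbb Z^d,\ a\in A.$$
Given any bounded Lipschitz $r_0$ and any $\sigma>0$, let
$$r=r_0+\sum_{j,m,a}t_{j,m,a}\,\psi_{j,m,a},\tag{2}$$
where the coefficients are independent and $t_{j,m,a}$ is uniform on $[-\sigma_j,\sigma_j]$, with $\sigma_j=\sigma2^{-j}j^{-2}$. "Almost surely" always refers to this law.

At most $4^d$ bumps of each level are nonzero at a given state-action pair. Hence the perturbation is continuously differentiable with $C^1$ norm $O(\sigma)$, and the levels $j$ and above contribute at most $2\cdot4^d\sigma_j$ to $|r|$.

The level-$j$ bump *at* $(s,a)$ is $\psi_{j,m,a}$, with $m$ a nearest integer point to $2^js$. For action $a$, it equals $1$ within distance $2^{-j-1}$ of $s$. It vanishes at distance $2^{2-j}$ or more.

A return is an affine function of the coefficient of a bump $\psi$, with slope $J_\psi(s,\omega)$. We shall often use the following fact. If a family of functions has all its difference quotients, or *slopes*, in a closed interval, then so do its maximum and its minimum. The letters $c$ and $C$ denote positive constants that may change from line to line.

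## 3 Continuity of Values and Rarity of Ties

We begin with the known replacement for the Lipschitz bound.

**Lemma 1** (Hölder continuity of the Q-values)**.** *For every $\beta\in(0,\alpha)$,*
$$|Q(s,a)-Q(s',a)|\le C|s-s'|^\beta,$$
*with the same $C$ for all admissible values of the coefficients in Equation 2.*

*Proof.* These rewards are uniformly bounded and Lipschitz, hence uniformly $\beta$-Hölder. The returns of one plan from $s$ and from $s'$ thus differ by at most $C|s-s'|^\beta\sum_t\gamma^t\|M^t\|^\beta$. The series converges because $\gamma\lambda^\beta<1$. □

The main difficulty is that optimal trajectories change with the reward. The next two lemmas show that they have little room to do so.

**Lemma 2** (Number of optimal words)**.** *There is $K$ such that, almost surely, every state has at most $(q|A|)^K$ optimal words of length $q$, for every $q\geq1$. Moreover, any fixed state is almost surely not a tie.*

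*Proof.* Call $a$ *returning* at $s$ if $f_w(s)=s$ for some word $w$ starting with $a$. If $w$ and $w'$ both fix $s$, so do $ww'$ and $w'w$, which are then equal by non-resonance. Each state therefore has at most one returning action.

Choose in each state an optimal *default* action, taking the returning action whenever it is optimal. Suppose an optimal word from $s$ departs from the default $k$ times, at the pairs $(s_1,a_1),\dots,(s_k,a_k)$. No $a_i$ is returning at $s_i$, so these pairs are distinct.

For $0\le l\le k$, let $\omega^l$ follow the word through its first $l$ departures and play the default afterwards. Each $\omega^l$ is optimal. It uses $(s_i,a_i)$ if $l=i$, and does not if $l<i$.

Let $\psi_i$ be the level-$j$ bump at $(s_i,a_i)$. As $j\to\infty$, $J_{\psi_i}(s,\omega^l)$ tends to the discounted number of uses of $(s_i,a_i)$ by $\omega^l$. By the triangular structure just noted, the $k+1$ vectors $(J_{\psi_i}(s,\omega^l))_{i\le k}$ are affinely independent for large $j$. Their convex hull then contains a Euclidean ball with rational centre $p$ and rational radius $\tau>0$.

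Write $V_t(s)$ for the optimal value as a function of the coefficients $t\in\mathbb R^k$ of these bumps. Since all $\omega^l$ are optimal at the realized $t$,
$$V_{t'}(s)\ge V_t(s)+\langle p,t'-t\rangle+\tau\|t'-t\|_2\qquad\text{for all }t'.$$

Now fix the $k$ bumps, $p$, $\tau$ and all the other coefficients. If $(s,t)$ and $(s',t')$ both have the displayed property, adding their inequalities and applying Lemma 1 gives
$$\tau\|t-t'\|_2\le C|s-s'|^\beta.$$
The possible values of $t$ thus form a $\beta$-Hölder image of a subset of $\mathbb R^d$. This image has measure zero when $k>d/\beta$.

There are countably many choices of bumps, $p$ and $\tau$. By Fubini's theorem, almost surely no optimal word has more than $K=\lfloor d/\beta\rfloor$ departures. A word is determined by the times and actions of its departures, which gives the count.

Finally, a tie at a fixed $s$ gives the case $k=1$ with $s'=s$, and then at most one value of $t$ is possible. □

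**Lemma 3** (Number of greedy words)**.** *Suppose $r$ satisfies the count of Lemma 2 and $X$ is a trapping region. For every $\delta>0$ there are $\eta>0$ and $C$ such that every state of $\overline X$ has at most $Ce^{\delta n}$ $\eta$-greedy words of length $n$, for all $n$.*

*Proof.* Choose $q$ with $(q|A|)^K\le e^{\delta q}$. For small $\eta$, all $\eta$-greedy actions lead from $\overline X$ into $X$, and every state of $\overline X$ has at most $(q|A|)^K$ $\eta$-greedy words of length $q$. Otherwise, compactness and the continuity of losses would give a counterexample with $\eta=0$. It remains to cut words into blocks of length $q$. □

We now bound the set of ties. Fix an integer $u\ge2$ with $\gamma^u/(1-\gamma)\le1/8$. Let $P$ be the set of states fixed by some $f_w$ with $1\le|w|<u$. Since $\lambda>1$, it is a finite union of proper affine subspaces.

A closed cube $U$ is *free* if $f_w(U)\cap U=\emptyset$ for all these words. Free cubes avoid $P$, and every point outside $P$ is interior to arbitrarily small rational free cubes. Let $j_U$ be such that $2^{2-j_U}$ is smaller than the distance from $U$ to each of these images.

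Let $\psi$ be a bump of level $j\ge j_U$ at $(x,a)$, with $x\in U$. A plan from $y\in U$ collects $\psi(y,\omega_0)$ from this bump at time $0$, nothing at times $1,\dots,u-1$, and between $0$ and $1/8$ afterwards. Hence
$$\text{the slopes of }F_a(y)\text{ in the coefficient of }\psi\text{ lie within }1/8\text{ of }\psi(y,a).\tag{3}$$
In particular, for every sufficiently small closed cube $B\subset U$,
$$\mathbb P\big(|\min_BF_a|\le\epsilon\big)+\mathbb P\big(|\max_BF_a|\le\epsilon\big)\le C_U\,\epsilon.\tag{4}$$

**Lemma 4** (Size of the set of ties)**.** *Almost surely:*

1. *$\dim_PT\le d-\alpha$;*
2. *$T\setminus P=Z\setminus P$;*
3. *$Z\setminus P$ is dense in $Z$.*

*Proof.* Split a rational free cube into $2^{kd}$ equal subcubes. On a subcube meeting $\{F_a=0\}$, Lemma 1 gives $|\min F_a|\le C2^{-k\beta}$. By Equation 4, the expected number of subcubes meeting $T$ is at most $C2^{k(d-\beta)}$. By Markov's inequality and the Borel–Cantelli lemma, their number is eventually at most $k^22^{k(d-\beta)}$. Let $\beta\to\alpha$. Since $\dim_PP\le d-1$, the first claim follows.

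If a tie lies outside $P\cup Z$, then $\min_BF_a=0$ for some $a$ and all small rational cubes $B$ around it. Equation 4 excludes this, which proves the second claim.

For the third, note that $T$ has empty interior. Outside $Z$, the locally optimal action is therefore unique and locally constant. Let $O$ be an open cube meeting $Z$. Choose a rational $p\in O\setminus(T\cup P)$, with optimal action $a$, and a rational $p'\in O$ with $F_a(p')<0$. The segment $[p,p']$ must meet $Z$. Its finitely many intersections with $P$ belong to a countable set that does not depend on $r$, and by Lemma 2 none of them is a tie. So the segment meets $Z\setminus P$. □

## 4 Dimension of the Decision Boundary

The idea of the lower bound is as follows. Two states at distance $\lambda^{-n}$ separate after $n$ steps, so their domination values differ by a random amount of order $\gamma^n$. When $\gamma\lambda>1$, this is much larger than their distance, and ties cannot cluster as tightly as they do on a hypersurface. If the set of ties carries a positive mass, it must therefore spread over many more cubes. We prove in turn a two-point estimate, the positivity of the mass, and the spreading.

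Fix a free cube $U$ and an action $a$, and write $F=F_a$. Fix $j\ge j_U$ and freeze the coefficients of the levels below $j$. We write $\mathbb P_j$ and $\mathbb E_j$ for the law of the remaining coefficients and its expectation. Setting these remaining coefficients to zero gives a reward $\bar r$, with domination value $\bar F$.

For $\ell>0$, let $i(\ell)$ be the least $i\ge1$ with $2^{2-i}\le\ell$, and put $\Psi(\ell)=2^{i(\ell)}i(\ell)^2$. Thus $\Psi(\ell)=O(\ell^{-1}\log^2(1/\ell))$ as $\ell\to0$. For a finite measure $m$ with total mass $\|m\|$ and a positive function $\ell$,
$$\int\Psi(\ell)\,dm\le2\|m\|+\sum_{i\ge2}2^ii^2\,m\{\ell<2^{3-i}\}.\tag{5}$$
If the integral is restricted to $\{\ell\ge h\}$, the sum stops at $i(h)$.

For words with $w_0=a\ne w'_0$, let $F^{w,w'}(s)$ be the best return from $s$ among plans beginning with $w$, minus the best return among plans beginning with $w'$.

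**Lemma 5** (Simultaneous near-ties)**.** *Let $x\ne y$ belong to $U$. Then*
$$\mathbb P_j\big(|F(x)|\le\epsilon,\ |F(y)|\le\epsilon\big)\le\frac{4\epsilon^2}{\sigma_j^2}\big(1+2^{-j}\Psi(|x-y|)\big).\tag{6}$$
*Next, let $w,w'$ have length $n+u$, with $w_0=a\ne w'_0$. Write $x_t,y_t$ for the trajectories of $x,y$ under $w$, and $x'_t,y'_t$ for those under $w'$, where $0\le t<n+u$. Let $\ell$ be the smallest distance from $y_n$ to any other term of these four sequences. If $\ell>0$, then*
$$\mathbb P_j\big(|F^{w,w'}(x)|\le\epsilon,\ |F^{w,w'}(y)|\le\epsilon\big)\le\frac{4\epsilon^2}{\sigma_j^2\,\gamma^n}\big(1+\Psi(\ell)\big).\tag{7}$$

*Proof.* In both cases, call $G_1$ and $G_2$ the quantities at $x$ and at $y$. We condition on all coefficients but two. The first, $t_1$, belongs to the level-$j$ bump at $(x,a)$.

For Equation 6, put $g=1$, and let $t_2$ belong to the bump at $(y,a)$ of level $j'=\max\{j,i(|x-y|)\}$.

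For Equation 7, put $g=\gamma^n$, and let $t_2$ belong to the bump at $(y_n,w_n)$ of level $j'=\max\{j,i(\ell)\}$. Before time $n+u$, the four trajectories meet this bump only at $y_n$. Afterwards each collects between $0$ and $g/8$ from it.

In both cases the second bump vanishes at $x$, so it differs from the first. Equation 3 also applies to $F^{w,w'}$, and we obtain the following slopes.

| | in $t_1$ | in $t_2$ |
|---|---|---|
| $G_1$ | at least $7/8$ | between $-g/8$ and $g/8$ |
| $G_2$ | between $-1/8$ and $9/8$ | at least $7g/8$ |

If two points of $\{|G_1|\le\epsilon,\ |G_2|\le\epsilon\}$ differ by $(h_1,h_2)$, then
$$\tfrac78|h_1|\le2\epsilon+\tfrac g8|h_2|,\qquad\tfrac{7g}8|h_2|\le2\epsilon+\tfrac98|h_1|.$$
This gives $|h_2|\le32\epsilon/(5g)$. For fixed $t_2$, it gives $|h_1|\le16\epsilon/7$. The area of the set is thus at most $16\epsilon^2/g$, and its probability is at most $4\epsilon^2/(g\sigma_j\sigma_{j'})$.

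Finally, $\sigma_j/\sigma_{j'}\le1+2^{-j}\Psi$, with $\Psi$ evaluated at $|x-y|$ or at $\ell$ respectively. □

The next lemma says that a change of sign produces a definite mass of near-ties. It is essential that the probability does not decrease with $j$.

**Lemma 6** (Mass of near-ties)**.** *There is $c_0>0$, depending only on $d$, $|A|$ and $\gamma$, with the following property. Suppose $\bar F>0$ on a ball $B(p,\tau)\subset U$ and $\bar F<0$ on a ball $B(p',\tau)\subset U$. Suppose $j$ is large enough in terms of $U$, $\tau$ and the data of Section 2. Then, for some $c_j>0$ and all $\epsilon\le\sigma_j/2$,*
$$\mathbb P_j\Big(\operatorname{vol}\{x\in U:|F(x)|\le\epsilon\}\ge c_j\epsilon\Big)\ge c_0.$$

*Proof.* We build a thin set on which $\bar F$ is small, and then compute two moments.

For each $\zeta$ orthogonal to $p'-p$ with $\|\zeta\|_2\le\tau/2$, the segment from $p+\zeta$ to $p'+\zeta$ contains a first zero of $\bar F$. Let $E$ be the union of the pieces of length $h=c\,\sigma_j^{1/\beta}$ that precede these zeros. By Lemma 1, we can choose $c$ so that $|\bar F|\le\sigma_j/8$ on $E$. For large $j$ we have $h\le\tau/2$, so $E\subset U$.

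The normalized volume $m$ on $E$ satisfies $m(B(x,\rho))\le C\rho^{d-1}\min\{1,\rho/h\}$. Since $d\ge2$, Equation 5 gives, for every $x$,
$$\int\Psi(|x-y|)\,dm(y)\le C\log^3(1/h)\le Cj^3.$$
Put $Y=m\{|F|\le\epsilon\}$. By Equation 6, $\mathbb E_jY^2\le8\epsilon^2/\sigma_j^2$ for large $j$.

For the first moment, fix $x\in E$, and let $t_1$ be the coefficient of the level-$j$ bump at $(x,a)$. Choose $k$, independent of $j$, so that the unfrozen bumps met at times $k$ and later, together with those of levels $j+k$ and above, change any return by at most $\sigma_j/32$.

Apart from $t_1$, at most $N=k4^d|A|^{k+1}$ further coefficients affect the returns from $x$. Each of them is at most $(1-\gamma)\sigma_j/(32N)$ in absolute value with joint probability at least
$$c_1=\left(\frac{1-\gamma}{32N}\right)^N.$$
On that event, when $t_1=0$, every return from $x$ is within $\sigma_j/16$ of its value under $\bar r$. Hence $|F(x)|\le\sigma_j/4$ at $t_1=0$.

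As $t_1$ ranges over $[-\sigma_j,\sigma_j]$, the slopes of $F(x)$ lie in $[7/8,9/8]$. It follows that $\mathbb P_j(|F(x)|\le\epsilon)\ge c_1\epsilon/(2\sigma_j)$, and $\mathbb E_jY$ has the same lower bound. The Paley–Zygmund inequality now gives
$$\mathbb P_j\big(Y\ge\tfrac12\mathbb E_jY\big)\ge\frac{(\mathbb E_jY)^2}{4\,\mathbb E_jY^2}\ge\frac{c_1^2}{128}=:c_0.$$
Since $E$ has positive volume, the lemma follows. □

**Lemma 7** (Spreading of ties)**.** *Assume $\gamma\lambda>1$ and the hypotheses of Lemma 6, and let $\delta,\eta>0$. Suppose that under $\bar r$ every state of $U$ has at most $Ce^{\delta n}$ $\eta$-greedy words of length $n$, for all $n$. Suppose also that the unfrozen coefficients change no loss by more than $\eta/4$. Then*
$$\mathbb P_j\big(\overline{\dim}_B(T\cap U)\ge d_\delta\big)\ge\frac{c_0}2,\qquad d_\delta=\frac{(d-\alpha)\log\lambda-6\delta}{\log\lambda+\delta}.$$

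*Proof.* The proof takes four steps. Constants may depend on $j$ and $\bar r$, but not on $n$ or $\epsilon$.

*Step 1: competing plans separate infinitely often.* Let $\omega_0\ne\omega'_0$, and let $D_n$ be the quantity of Equation 1 for the first $n$ actions of these plans. Put
$$\kappa=\frac{\min_{b\ne b'}|z(v_b)-z(v_{b'})|}{1+\lambda}>0.$$
Say that the plans are *separated at time $n$* if $|D_n|\ge\kappa$. If they are separated at neither $n$ nor $n+1$, then $\omega_n=\omega'_n$ and $|D_{n+1}|=\lambda|D_n|$. Since $D_n\ne0$ by non-resonance, this cannot continue forever.

*Step 2: an energy bound.* To each $x\in U$, attach a best plan $\omega$ starting with $a$ and a best plan $\omega'$ not starting with $a$, breaking ties lexicographically. Let $\nu_\epsilon$ be the image of the measure $\epsilon^{-1}\mathbf 1[|F(x)|\le\epsilon]\,dx$ under $x\mapsto(x,\omega,\omega')$. It lives on the compact space $U\times A^{\mathbb N}\times A^{\mathbb N}$.

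Put $\rho_n=(\lambda e^\delta)^{-n}$. Let $R_n$ be the set of pairs of triples such that:

- their states are at distance less than $\rho_n$;
- their plans have the same prefixes $(w,w')$ of length $n+u$;
- these prefixes are separated at time $n$.

This set is open. We claim that, for $\epsilon\le\eta/4$,
$$\mathbb E_j\,(\nu_\epsilon\otimes\nu_\epsilon)(R_n)\le Ce^{3\delta n}\lambda^{-n(d-\alpha)}.\tag{8}$$

Fix $x\in U$. If $|F(x)|\le\epsilon$, both attached prefixes are $\eta$-greedy from $x$ under $\bar r$. The separated pairs $(w,w')$ that can occur thus belong to a non-random list of size at most $Ce^{2\delta n}$.

Fix a pair in this list, and regard the distance $\ell$ of Lemma 5 as a function of $y\in B(x,\rho_n)$. By separation, $|y_n-y'_n|\ge c$. For every other term $s$ of the four trajectories, $z(y_n)-z(s)$ is an affine function of $z(y)$. Its leading coefficient is $\mu^n$, or $\mu^n-\mu^t$ with $t\ne n$, so has modulus at least $(1-1/\lambda)\lambda^n$. Consequently
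$$\operatorname{vol}\{y\in B(x,\rho_n):\ell\le h\}\le Cn\,h\,\lambda^{-n}\rho_n^{d-1}\le Cn\,h\,\lambda^{-nd}.\tag{9}$$
For small $h$ this follows by covering the set with $O(n)$ slabs. For larger $h$ it follows from the volume of the ball.

Call $y$ *exceptional* if $\ell<e^{-n^2}$ for some pair in the list. By Equation 9, exceptional states have volume at most $Cne^{2\delta n-n^2}$. For them we use Equation 6. The function $\Psi(|x-\cdot|)^{3/2}$ is locally integrable because $d\ge2$. By Hölder's inequality, they contribute at most $C(ne^{2\delta n-n^2})^{1/3}$, which is negligible.

For the other states, we sum Equation 7 over the list. This is legitimate because $F=F^{w,w'}$ at any state whose attached prefixes are $(w,w')$. By Equations 5 and 9, they contribute at most
$$Ce^{2\delta n}\,\gamma^{-n}\,n^7\lambda^{-nd}.$$
Since $\gamma=\lambda^{-\alpha}$, integrating over $x$ proves Equation 8.

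*Step 3: passing to the limit.* Define
$$W(\nu)=\sum_{n\ge1}e^{-4\delta n}\lambda^{n(d-\alpha)}(\nu\otimes\nu)(R_n).$$
By Equation 8, $\mathbb E_jW(\nu_\epsilon)$ is bounded uniformly in $\epsilon$. Markov's inequality and Lemma 6 give a constant $C'$ such that, for every small $\epsilon$,
$$\mathbb P_j\big(\|\nu_\epsilon\|\ge c_j,\ W(\nu_\epsilon)\le C'\big)\ge c_0/2.$$
With probability at least $c_0/2$, this event occurs for infinitely many $\epsilon=1/k$. Assume it does.

Normalize the corresponding measures and extract a weak limit $\nu$, which is a probability measure. The sets $R_n$ are open, so $W$ is lower semicontinuous and $W(\nu)<\infty$. Returns are continuous in the state and the plan. Hence $\nu$ is carried by triples in which $\omega_0\ne\omega'_0$ and both plans are optimal from $x$. In particular, $x\in T$.

*Step 4: counting cubes.* Let $S_n$ be the set of triples separated at time $n$. By Step 1 and the Borel–Cantelli lemma, $\sum_n\nu(S_n)=\infty$. So $\nu(S_n)\ge n^{-2}$ for infinitely many $n$.

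Let $N_n$ be the number of half-open grid cubes of side $\rho_n$ meeting $T\cap U$. We have $\rho_n\max_{t<n+u}\|M^t\|\to0$. By Lemma 1, for large $n$, a word of length $n+u$ that is optimal from one point of a cube is $\eta$-greedy under $\bar r$ from all its points. Each cube therefore carries at most $Ce^{2\delta n}$ pairs of prefixes.

Partition $S_n$ according to the cube and the pair of prefixes. Two triples in the same class form an element of $R_n$. The Cauchy–Schwarz inequality gives, for infinitely many $n$,
$$n^{-4}\le\nu(S_n)^2\le CN_ne^{2\delta n}(\nu\otimes\nu)(R_n)\le CN_ne^{6\delta n}\lambda^{-n(d-\alpha)}.$$
Hence $\limsup_n\log N_n/\log(1/\rho_n)\ge d_\delta$. □

We can now state the main result.

**Theorem 1** (Dimension of the decision boundary)**.** *Consider a non-resonant linear system with $d\ge2$ and $\lambda>1$, any $\gamma\in(0,1)$, and the reward of Equation 2 with any $r_0$ and $\sigma>0$. Almost surely, every trapping region $X$ meets $Z$, and every open set $O\subset X$ that meets $Z$ satisfies*
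$$\dim_P(Z\cap O)=d-\min\left\{1,\ \frac{\log(1/\gamma)}{\log\lambda}\right\}.$$

*Proof.* Lévy's zero-one law states that $\mathbb P_j(\mathcal E)\to\mathbf 1_{\mathcal E}$ almost surely, for every event $\mathcal E$. Apply it to the countably many events $\{\overline{\dim}_B(T\cap U)\ge d_\delta\}$ with $U$ and $\delta$ rational. Fix a reward for which all these limits hold, together with Lemmas 2 and 4.

Suppose $X$ missed $Z$. The locally optimal action would then be constant on every connected subset of $X$. A small ball would stay in $X$ under words of every length, although the diameter of its image under $z$ grows like $\lambda^n$. So $X$ meets $Z$.

The upper bound on the dimension is given by Lemma 4. For the lower bound, the same lemma provides a rational free cube $U\subset O$ whose interior meets $Z$, and $T\cap U=Z\cap U$. Some action $a$ is uniquely optimal at an interior point of $U$, and it cannot be optimal throughout the interior. There are therefore closed balls $B(p,\tau)$ and $B(p',\tau)$ in $U$ on which $F_a>0$ and $F_a<0$ respectively.

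If $\gamma\lambda\le1$, we note that every segment joining these balls meets $T$. Hence $\overline{\dim}_B(Z\cap U)\ge d-1=d-\alpha$.

If $\gamma\lambda>1$, fix a rational $\delta>0$ and take $\eta$ from Lemma 3. As $j\to\infty$, the reward $\bar r$ converges uniformly to $r$. For all large $j$, it satisfies the hypotheses of Lemma 7, with the same balls and with $\eta/2$ in place of $\eta$. The conditional probability that $\overline{\dim}_B(T\cap U)\ge d_\delta$ thus stays above $c_0/2$. Its limit must be $1$, so the event occurs. Letting $\delta\to0$ gives $\overline{\dim}_B(Z\cap U)\ge d-\alpha$.

We have shown that every nonempty relatively open subset of $Z\cap O$ has upper box dimension at least $d-\alpha$. The set $Z\cap O$ is locally compact. By Baire's theorem, in any countable cover of it, the closure of some member contains such a subset. Taking closures does not change the box dimension, so $\dim_P(Z\cap O)\ge d-\alpha$. □

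The same random rewards give dimension $d-1$ when $\gamma\lambda\le1$. The excess dimension beyond the threshold is thus produced by the instability.

## 5 The Size of Near-Optimal Policies

A fractal boundary would be harmless if it only separated actions of nearly equal value. We now show that its fine structure is needed for near-optimality.

Say that a deterministic policy is *described by $N$ convex sets* if its action depends only on which of these sets contain the state. This includes lists of influence balls or ellipsoids, tile codings, nearest-neighbour rules and decision trees with linear tests. The policy is *$\epsilon$-optimal on $X$* if $V^\pi\ge V-\epsilon$ in every state of $X$. Let $N(\epsilon)$ be the least $N$ for which such a policy exists.

**Theorem 2** (Number of convex sets)**.** *In the setting of Theorem 1, suppose $\gamma\lambda>1$. Almost surely, for every trapping region $X$,*
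$$\frac{\log\lambda}{\log(1/\gamma)}-1\ \le\ \limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}\ \le\ \frac{\log\lambda}{\log(1/\gamma)}.$$

*Proof.* The proof of Theorem 1 gives a rational free cube $U\subset X$ with $\overline{\dim}_B(T\cap U)\ge d-\alpha$. Split it into $2^{kd}$ closed subcubes, and fix a small rational $\delta>0$. For infinitely many $k$, at least $2^{k(d-\alpha-\delta)}$ subcubes meet $T$.

Put $\epsilon_k=2^{-k(\alpha+3\delta)}$. Consider the subcubes on which the minimum or the maximum of some $F_a$ lies in $[-\epsilon_k,\epsilon_k]$. By Equation 4, their expected number is at most $C2^{k(d-\alpha-3\delta)}$. Almost surely, for all rational $U$ and $\delta$, their number is eventually at most $2^{k(d-\alpha-2\delta)}$.

For infinitely many $k$, there remain at least $\frac122^{k(d-\alpha-\delta)}$ subcubes on which some $F_a$ takes values both above $\epsilon_k$ and below $-\epsilon_k$. An $\epsilon_k$-optimal policy only uses actions of loss at most $\epsilon_k$, so it is constant on none of them.

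Each of these subcubes therefore meets the boundary of one of the convex sets. The boundary of a convex set meets at most $C2^{k(d-1)}$ subcubes. Hence $N(\epsilon_k)\ge c\,2^{k(1-\alpha-\delta)}$, and letting $\delta\to0$ gives the lower bound.

For the upper bound, take $\beta<\alpha$ and cover $\overline X$ by a grid of side $c\epsilon^{1/\beta}$. This grid is described by $O(\epsilon^{-1/\beta})$ half-spaces. In each cell, play an action that is optimal at one of its points. By Lemma 1, all losses are at most $(1-\gamma)\epsilon$ for a suitable $c$. For small $\epsilon$ the policy stays in $X$, as in Lemma 3, so it is $\epsilon$-optimal. Let $\beta\to\alpha$. □

The exponent grows like $\log\lambda/(1-\gamma)$ as $\gamma\to1$, even in dimension two. The lower bound concerns the representation itself. It applies to LPI with exact rollouts, with locally learned radii, and with the influence ellipsoids proposed by its authors.

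## 6 The Inverted Pendulum

Take the pendulum of Rachelson and Lagoudakis (2010), with a force $-u_0$, $0$ or $u_0$ held for $0.1$ seconds. With their physical constants, linearization around the upright position gives
$$\ddot\theta=k^2\theta-c\cdot\text{force},\qquad k^2=294/17.$$
In coordinates $z$ and $y$ proportional to $k\theta+\dot\theta$ and $k\theta-\dot\theta$, one control interval acts as
$$z\mapsto\lambda z+a,\qquad y\mapsto y/\lambda+a,\qquad a\in\{-1,0,1\},$$
with $\lambda=e^{k/10}\approx1.516$.

By the Hermite–Lindemann theorem, the exponential of a nonzero algebraic number is transcendental. Equation 1 is here a nonzero integer polynomial in $\lambda$, so this system is non-resonant.

A trapping region exists once falling is penalized enough. Let $r_0=r_1-\Lambda h(z)$, where $r_1$ is any bounded Lipschitz reward and $h:\mathbb R\to[0,1]$ is Lipschitz, zero for $|z|\le0.6$ and one for $|z|\ge1$. From $|z|\le1$, some action leads to $|z|\le0.52$, so all future penalties can be avoided. An action leading to $|z|\ge1$ incurs a further penalty of at least $\gamma\Lambda$. For large $\Lambda$ it is never optimal, and $X=(-1,1)\times(-3,3)$ is a trapping region.

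The threshold is $\gamma=1/\lambda\approx0.66$. Theorems 1 and 2 give the following values.

| $\gamma$ | dimension of the boundary | lower bound on the exponent of $N(\epsilon)$ |
|---|---|---|
| 0.65 | 1 | – |
| 0.90 | 1.747 | 2.9 |
| 0.95 | 1.877 | 7.1 |
| 0.99 | 1.976 | 40.3 |

These statements are asymptotic. They are compatible with the broad stripes seen in plots of learned policies, and they describe the edges of such stripes at fine scales.

## 7 Related work

A first line of work studies the regularity of values. Lipschitz bounds below the threshold are due to Hinderer (2005) and Rachelson and Lagoudakis (2010). Hölder bounds such as Lemma 1 are known (Bernstein & Shimkin 2010; Wang, Herbert, & Gao 2023; Harder & Peitz 2024). So are examples of non-Lipschitz values (Harder & Peitz 2024; Haußmann, Çelikok, & Kandemir 2026). None of this implies that the optimal policy is irregular.

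A second line studies policies directly. Farahmand (2011) derives fast rates from an assumed bound on the mass of near-ties, and Pokou (2026) studies the decision boundaries of structured MDPs. The closest result to ours is by Dong et al. (2020). They construct a one-dimensional MDP with simple dynamics whose optimal policy has exponentially many pieces, and they observe complex policies experimentally in random instances. To our knowledge, Theorem 1 is the first proof that such complexity is typical for a class of controlled systems, and the first formula for the dimension of the resulting boundary.

When the dynamics do not depend on the action, values are Weierstrass-type series. Hunt (1998) computed the dimension of their graphs for random phases. Buczolich, Käenmäki and Maga (2025) obtained the dimension $1-\alpha$ for typical level sets of prevalent Weierstrass functions. Those series are linear in the reward and follow one fixed orbit. Here two orbits compete, and both are selected by the random reward.

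Several of our tools are borrowed. The second-moment construction of a measure on a level set is classical (Kahane 1985). The convexity argument of Lemma 2 is in the spirit of Bernard and Contreras (2008), and Lemma 3 plays the role of Buzzi's (1997) multiplicity entropy. Randomizing again at fine scales, as in Lemma 6, is inspired by Moreira and Yoccoz (2001).

## 8 Conclusion and Future Work

The condition $\gamma L_p<1$ was introduced as a sufficient condition for the locality of action domination. For non-resonant linear systems and typical Lipschitz rewards, it marks an exact transition in the geometry of a stabilizing optimal policy. Beyond it, no part of the decision boundary in a trapping region is a hypersurface, and its dimension tends to $d$ as the horizon grows.

Several questions remain open. Our proof covers the linearized pendulum and not the nonlinear one, for which we expect a Lyapunov exponent to replace $\log\lambda$. The lower bounds hold along a sequence of scales, because competing plans may stay close for long periods. We have not shown that the Hausdorff dimension has the same value. Lemmas 6 and 7 use perturbations at the edge of Lipschitz regularity, so smoother classes of rewards, and the case $d=1$, need other arguments. Finally, Theorem 2 concerns policies described by convex sets and optimality in every state. It leaves open the cost of average-case optimality and of policies represented by lookahead.
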